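\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}
\newtheorem{assum}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathsf T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Fully Asynchronous Policy Evaluation\\ over Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast a policy can be evaluated over a directed network whose nodes update at arbitrary times with delayed information. Sha, Zhang, You, Zhang and Ba\c{s}ar proved a linear rate $\mathcal O(c^k)$ in the total number $k$ of updates, with $1-c$ exponentially small in the asynchrony bound $b$ and the diameter $d_g$. Under their assumptions, we design a rooted push-pull method with $1-c=\Omega(1/(\chi b(K+d_g)))$, where $\chi$ is a condition number and $K$ bounds the length of a local pass over the data. It needs no knowledge of $b$ or $K$ and converges under unbounded delays. If the nodes have response times $\tau_i$, known or unknown, the time per digit of accuracy can be made $\mathcal O(\tau_{\max}+\chi\bar\tau)$, where $\bar\tau$ is a weighted \emph{mean} of the $\tau_i$. Lower bounds for zero-respecting methods show that the first rate is optimal, and that the second is optimal up to a logarithmic factor on the term $\tau_{\max}$. Finally, we show that the earlier algorithm can be exponentially slow for every choice of stepsizes.
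\end{abstract}

\section{Introduction}

In distributed reinforcement learning (DisRL), the experience gathered under a policy is spread over the nodes of a network. The nodes may be cooperating agents or parallel learners. In both cases, evaluating the policy with linear features amounts to minimizing a mean squared projected Bellman error (MSPBE), which has a finite-sum saddle-point form \cite{du,wai,cassano}.

Sha et al.\ \cite{sha} studied this problem in the \emph{fully asynchronous} model over a digraph, where a node updates whenever it is ready, using one sample and whatever messages have arrived. Their algorithm, APP-SAG, converges at a rate $\mathcal O(c^k)$. However, their theorem gives $1-c\le (n(b+1))^{-d_gb}$ for $n$ nodes, and its admissible stepsizes are exponentially small as well. Robustness to slow nodes is supported there by experiments only.

The analyses of other asynchronous gradient-tracking methods on digraphs \cite{appg,tian,rfast} also rest on mixing estimates that are exponential in the delay bound. The methods of \cite{delayfree} have delay-free parameters, but they need undirected graphs and converge to the inexact fixed points of decentralized gradient descent. The recent push-pull temporal-difference method of \cite{ppdtd} converges sublinearly, or linearly to a neighborhood of the solution.

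Polynomial bounds are known when gradients are collected at one place. For minimization, the complexity of the incremental aggregated gradient method is linear in the condition number times the \emph{largest} delay \cite{vanli}, and its stepsizes can be adapted to the observed delays \cite{adaptive}. For monotone variational inequalities, a common fixed lag multiplies the optimal complexity \cite{lag}. Such methods can be run on a network through spanning trees, as in \cite{tyurin}, or through a synchronizer \cite{awerbuch}. The slowest node then multiplies the condition number. Average-delay bounds exist for asynchronous stochastic gradient descent \cite{koloskova}, chiefly for workers that sample a common objective, so that a late gradient may be discarded. In our problem the data of a slow node affect the solution.

The closest work to ours is that of Zhang and Jaillet \cite{zj}. Their multi-timescale primal-dual method updates each dual block with its own period, and its duality gap depends on a weighted average of the periods. The idea of giving each block its own averaging and extrapolation horizon is present there. Their schedule is periodic and fixed in advance on a global clock, the blocks take proximal steps, and the rates are ergodic and sublinear. We obtain a linear rate for the last iterate, under irregular schedules with communication delays, together with lower bounds. To our knowledge, neither such a mean-delay linear rate nor its optimality was known.

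Our algorithm is called asynchronous push-pull multi-timescale optimistic gradient (APP-MOG). It borrows the optimistic correction from \cite{popov,malitsky}, the averaging of per-node points from \cite{dave}, a stepsize budget from \cite{adaptive}, and communication through a common root from \cite{pu,rfast,tyurin}. Our contributions are the following.
\begin{enumerate}[(a)]
\item Under the assumptions of \cite{sha}, APP-MOG reaches accuracy $\epsilon$ in $\mathcal O(\chi b(K+d_g)\log(1/\epsilon))$ updates. Each update uses one sample and a message of length $\mathcal O(d)$, where $d$ is the number of features.
\item With heterogeneous response times, the time needed is $\mathcal O((\tau_{\max}+\chi\bar\tau)\log(1/\epsilon))$. Unknown response times cost an additive term that does not depend on $\chi$ or $\epsilon$.
\item We prove lower bounds for both rates, the second for every profile of response times. We also show that no new analysis or stepsize can give APP-SAG a polynomial rate.
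\end{enumerate}
Unlike APP-SAG, our method uses a root and one parent pointer per node. These can be computed from the node labels (Remark \ref{rem:tree}).

Section \ref{sec:prob} states the problem. Section \ref{sec:alg} presents APP-MOG and the main results. Section \ref{sec:diss} develops the dissipativity approach behind them. Section \ref{sec:ex} gives two examples, and Section \ref{sec:con} concludes. The remaining proofs are in the appendices.

We write $[x;y]$ for a vertical stack, $\|\cdot\|_2$ for the Euclidean and spectral norms, and $\lambda_{\min}$ for the least eigenvalue. The subscripts $\max$ and $\min$ denote extremes over the nodes. A superscript $+$ marks the value of a variable after a change, and $\Delta$ denotes its increment.

\section{Problem formulation}\label{sec:prob}

\subsection{DisRL over networks}

Let $\mathcal G$ be a digraph on the nodes $1,\dots,n$, with $n\ge2$ and diameter $d_g$. Updates occur at instants $0<t^1\le t^2\le\cdots$ with $t^k\to\infty$, and simultaneous updates are ordered arbitrarily. In an update, one node reads the messages it has received, selects one local sample, and broadcasts to its out-neighbors. Computation time is counted as part of the message delay. The update instants, the selected samples and the delivery times form the \emph{schedule}. Messages may be reordered or lost.

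The updates of a node are divided into consecutive \emph{passes}. A pass ends at the first update by which every local sample has been selected since the pass began.

\subsection{Policy evaluation over networks}

Node $i$ holds $m_i\ge1$ transitions $(\phi_{i,p},\phi'_{i,p},R_{i,p})$. Each consists of the features in $\mathbb R^d$ of a state and of its successor, and a reward. We regard these as arbitrary given data. For a discount factor $\gamma\in(0,1)$, put
\[
A_{i,p}=\phi_{i,p}(\phi_{i,p}-\gamma\phi'_{i,p})^\T,\qquad C_{i,p}=\phi_{i,p}\phi_{i,p}^\T,\qquad \mathbf b_{i,p}=R_{i,p}\phi_{i,p}.
\]
Let $A,C,\mathbf b$ be their averages over all $m=\sum_im_i$ samples. The empirical MSPBE with regularization $\rho\ge0$ is
\begin{equation}\label{mspbe}
\tfrac12(A\theta-\mathbf b)^\T C^{-1}(A\theta-\mathbf b)+\tfrac\rho2\|\theta\|_2^2 .
\end{equation}
It covers both the parallel and the multi-agent setting \cite{sha}. Its Hessian is $S=\rho I+A^\T C^{-1}A$.

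\subsection{MSPBE saddle-point reformulation}

The function \eqref{mspbe} equals $\max_\omega\frac1m\sum_{i,p}J_{i,p}(\theta,\omega)$, where
\[
J_{i,p}(\theta,\omega)=\omega^\T(A_{i,p}\theta-\mathbf b_{i,p})-\tfrac12\omega^\T C_{i,p}\omega+\tfrac\rho2\|\theta\|_2^2 .
\]
Fix any $\zeta>0$, which plays the role of the ratio of the dual and primal stepsizes. Set $z=[\theta;\omega/\sqrt\zeta]$ and
\[
F_{i,p}(z)=\tfrac1m[\nabla_\theta J_{i,p};-\sqrt\zeta\,\nabla_\omega J_{i,p}],\qquad F_i=\sum\nolimits_pF_{i,p}.
\]
The saddle point $z^*$ solves $\sum_iF_i(z^*)=0$. Each $F_i$ is affine, and the linear parts $G_i$ add up to
\[
G=\begin{bmatrix}\rho I&\sqrt\zeta A^\T\\-\sqrt\zeta A&\zeta C\end{bmatrix}.
\]
Node $i$ computes a bound $L_i\ge\|G_i\|_2$ from its own data. The condition numbers are
\[
\chi_i=\frac{L_i}{\mu},\qquad \chi=\sum_i\chi_i,\qquad\text{where}\quad \mu=\min\{\lambda_{\min}(S),\,\zeta\lambda_{\min}(C)\}.
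\]
Since $\sum_iL_i\ge\|G\|_2\ge\|\zeta C\|_2$, we have $\chi\ge1$. The algorithm does not use $\mu$.

\section{The APP-MOG and optimal linear convergence}\label{sec:alg}

\subsection{The APP-MOG}

Fix any node as the \emph{root}. Every other node has a \emph{parent}, which is an out-neighbor on a shortest path to the root. Node $i$ has a \emph{horizon} $w_i>0$, with default value $1$, and a weight $\ell_i=20L_i$.

The root keeps a logical time $\sigma$, an iterate $z$, and the integral $X$ of the iterate over logical time. The triple $(\sigma,X,z)$ is a \emph{snapshot}. Snapshots are numbered by the root's update count, and each node pulls the newest one from its in-neighbors.

Node $i$ keeps an \emph{anchor} $u_i$, which is a moving average of the iterate, together with $g_i=F_i(u_i)$. It also keeps the \emph{stamp} $s_i$ and the integral $x_i$ of the snapshot from which $u_i$ was formed, and a running sum $v_i$. Its \emph{report} is
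\[
\big(v_i,\ g_i,\ \ell_i,\ \ell_i(2w_i+s_i),\ s_i+w_i\big).
\]
Reports are merged by adding the first four entries and taking the minimum of the fifth. Each node pushes to its parent a \emph{summary}, which merges its own report with the newest summary of each child. Summaries are numbered by their sender, and a missing one counts as zero in all five entries.

\begin{algorithm}[t]
\caption{The APP-MOG at node $i$}\label{alg}
\begin{algorithmic}[1]
\STATE Choose any $z_i^0$. Set $(\sigma_i,X_i,z_i)\leftarrow(0,0,z_i^0)$, $(s_i,x_i,u_i,g_i)\leftarrow(0,0,z_i^0,F_i(z_i^0))$ and $v_i\leftarrow2\ell_iw_iz_i^0$.
\FOR{each update of node $i$}
\STATE Let $(\sigma_i,X_i,z_i)$ be the newest snapshot available.
\STATE If this update starts a pass, set $s_i^+\leftarrow\sigma_i$, $x_i^+\leftarrow X_i$, $g_i^+\leftarrow0$ and
\begin{equation}\label{anchor}
u_i^+\leftarrow u_i+\frac{x_i^+-x_i-(s_i^+-s_i)u_i}{4w_i}.
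\end{equation}
\STATE Select a sample $p$. If it is new in this pass, set $g_i^+\leftarrow g_i^++F_{i,p}(u_i^+)$.
\STATE If this update ends a pass, set
\begin{equation}\label{vup}
v_i\leftarrow v_i+\ell_i(s_i^+-s_i)u_i-(4w_i-s_i^+)(g_i^+-g_i),
\end{equation}
and then $(s_i,x_i,u_i,g_i)\leftarrow(s_i^+,x_i^+,u_i^+,g_i^+)$.
\STATE Form the summary $(v,g,\ell,M,\bar\sigma)$.
\STATE If $i$ is the root and $\bar\sigma>0$, replace the snapshot $(\sigma,X,z)$ by $(\sigma^+,X^+,z^+)$, where $\sigma^+=\bar\sigma$ and
\begin{equation}\label{root}
z^+=\frac{v-\sigma^+g-\ell X}{M-\ell\sigma},\qquad X^+=X+(\sigma^+-\sigma)z^+ .
\end{equation}
\STATE Broadcast the snapshot and the summary.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The method is given in Algorithm \ref{alg}. At the root, $\bar\sigma>0$ holds once a report of every node has arrived, and from then on $\bar\sigma=\min_i(s_i+w_i)$. The stamps in use never decrease, so $\sigma\le\bar\sigma$. Hence the denominator in \eqref{root} is at least
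\[
\Lambda:=\sum\nolimits_i\ell_iw_i>0.
\]

If no report has changed, \eqref{root} is a step along the aggregated gradient $g$, of length proportional to $\sigma^+-\sigma$. A refreshed report pulls $z$ toward that node's anchor and adds an optimistic correction proportional to $g_i^+-g_i$. A long horizon makes the anchor move slowly and keeps the report valid for longer. No node ever blocks, but $\sigma$ does not advance past an expired report.

A message holds four vectors in $\mathbb R^{2d}$ and a few scalars. A node stores $\mathcal O(d)$ numbers per in-neighbor and $m_i$ flag bits, in place of the $m_i$ gradients stored by APP-SAG.

\subsection{Linear convergence}

The following assumptions are those of \cite{sha}, except that $A$ may be singular when $\rho>0$.

\begin{assum}\label{as1}
(a) $\mathcal G$ is strongly connected. (b) For some integer $b$ and all $k$, each node makes one of the updates $k,\dots,k+b-1$, whose message reaches all its out-neighbors before update $k+b$.
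\end{assum}

\begin{assum}\label{as2}
(a) $C$ and $S$ are positive definite. (b) Any $K$ consecutive updates of a node select all of its samples.
\end{assum}

The constants $b$ and $K$ describe only the worst node. To tell the nodes apart, we use the following property of the schedule.

\begin{definition}\label{def:tau}
A number $\tau_i>0$ is a \emph{response time} of node $i$ if, for every $t\ge0$, the interval $(t,t+\tau_i]$ contains, in this order,
\begin{enumerate}[(i)]
\item an update of the root;
\item a complete pass of node $i$ that starts from the snapshot of that update or a newer one;
\item an update of the root whose summary contains the report of that pass or a newer one.
\end{enumerate}
The \emph{mean response time} is $\bar\tau=\sum_iL_i\tau_i/\sum_iL_i$, so that $\chi\bar\tau=\sum_i\chi_i\tau_i$.
\end{definition}

Let $z_i(t)$ be the value of $z_i$ at time $t$, let $z_i^k$ be its value after $k$ updates in the whole network, and let $R_0=\max_i\|z_i^0-z^*\|_2$.

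\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as1}(a) and \ref{as2}(a) hold. For any $\zeta>0$ and any horizons $w_i>0$, Algorithm \ref{alg} has the following properties at every node $i$.
\begin{enumerate}[(a)]
\item For every schedule, $\|z_i(t)-z^*\|_2\le5R_0$. If every sample is selected infinitely often and every edge delivers infinitely many messages, then $z_i(t)\to z^*$.
\item If the schedule has response times $\tau_1,\dots,\tau_n$, then
\[
\|z_i(t)-z^*\|_2\le5R_0\exp\Big(-\frac{t}{4000\,T}\Big),\qquad T=\Big(\max_j\frac{\tau_j}{w_j}\Big)\Big(w_{\max}+\sum_j\chi_jw_j\Big).
\]
For horizons proportional to the response times, $T$ equals
\[
T^*:=\tau_{\max}+\chi\bar\tau .
\]
\item If Assumptions \ref{as1}(b) and \ref{as2}(b) also hold and all $w_j=1$, then
\[
\|z_i^k-z^*\|_2\le5R_0\,c^k,\qquad c=\exp\Big(-\frac1{20000\,\chi\, b\,(K+d_g)}\Big).
\]
\end{enumerate}
The same conclusions hold, without Assumption \ref{as2}(a), for arbitrary maps $F_i=\sum_pF_{i,p}$ that are $L_i$-Lipschitz and $\mu_i$-strongly monotone, with $\mu_i\ge0$ and $\mu:=\sum_i\mu_i>0$.
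\end{theorem}

The last statement covers smooth strongly convex-concave local objectives. The extension to general primal-dual problems was left as future work in \cite{sha}.

\begin{remark}
The rate in \cite[Theorem 1]{sha} satisfies $c\ge2^{-1/(\tilde t+1)}$, where $(1-\kappa)^{\tilde t/(d_gb)}\le1/4$ and $\kappa=(n(b+1))^{-d_gb}$. Hence $\tilde t\ge1/\kappa$ and $1-c\le\kappa$, whatever the data. That theorem also needs a large $\zeta$ and a stepsize that depends on $b$ and $K$. With equal horizons our logical time moves in whole rounds, and given Lemma \ref{lem:P} a synchronizer would also achieve the order in (c). The gain from asynchrony is part (b); see Section \ref{sec:strag}.
\end{remark}

\begin{remark}\label{rem:tree}
The root and the parents can be found by flooding once. Each node broadcasts the labels, out-degrees and edges that it knows, and learns its in-edges from the senders' labels. By strong connectivity, a node knows all of $\mathcal G$ as soon as each known label has as many known out-edges as its out-degree. Under Assumption \ref{as1}, this information is delivered within $(d_g+1)b$ updates. Only in this phase do the messages grow with the graph. APP-SAG also requires each node to know its out-degree.
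\end{remark}

The response times need not be known. Let the root measure $t$ on its own clock, start from a common horizon $w^0$, and proceed in \emph{runs} as follows.
\begin{enumerate}[(i)]
\item Let $t_0$ be the first root update of the run with $\bar\sigma>0$. At each root update at a time $t\ge t_0$, apply \eqref{root} with $\sigma^+=t-t_0$, as long as $t-t_0\le\bar\sigma$.
\item When $t-t_0>\bar\sigma$ first occurs, record a node $j$ with $s_j+w_j=\bar\sigma$. From this update on, apply \eqref{root} with $\sigma^+=\sigma$, up to and including the first update at which all stamps equal $\sigma$.
\item In that update, announce a new run with the label $j$ and the snapshot $(0,0,\hat z)$, where
\[
\hat z=\frac13z+\frac2{3\Lambda}\sum_i\ell_iw_iu_i.
\]
Node $j$ doubles $w_j$. Every node uses its next pass to initialize at $\hat z$. Reports and summaries of earlier runs count as missing.
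\end{enumerate}
For this, summaries also carry $\sum\ell_iw_iu_i$, the least stamp, and a label attaining $\bar\sigma$.

\begin{corollary}\label{cor}
Consider problem \eqref{mspbe} under Assumptions \ref{as1}(a) and \ref{as2}(a), and a schedule with response times $\tau_i\ge w^0$. There are at most $N=1+\sum_i\lceil\log_2(\tau_i/w^0)\rceil$ runs, and
\[
\|z_i(t)-z^*\|_2\le5R_0\exp\Big(-\frac{t-(2N+1)\tau_{\max}}{8000\,T^*}\Big).
\]
\end{corollary}

\subsection{Lower bounds}

We adapt the notion of a \emph{zero-respecting} method \cite{carmon}. Node $i$ has a set $\mathcal S_i\subseteq\{1,\dots,d\}$ of discovered coordinates, and its estimate $\theta_i$ is supported on $\mathcal S_i$. Initially, $\mathcal S_i$ is the union of the supports of $\nabla_\theta J_{i,p}$ and $\nabla_\omega J_{i,p}$ at the origin, over all local samples. A message conveys the sender's whole set. In an update, the node adds the sets it has received. It then adds the supports of the two partial gradients of the selected sample, at any $\theta,\omega$ supported on $\mathcal S_i$.

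This class puts no limit on memory or message length. It contains APP-SAG and APP-MOG started at the origin. The sample order belongs to the schedule, as it does in Assumption \ref{as2}(b).

\begin{theorem}\label{thm:low}
Each statement below holds for a suitable instance of \eqref{mspbe} satisfying Assumption \ref{as2}(a), a suitable $\zeta$ and schedule, and every zero-respecting method. Here $R_0=\|z^*\|_2=\|\theta^*\|_2>0$.
\begin{enumerate}[(a)]
\item Prescribe any positive response times $\tau_i$, any positive $\chi_i$ with $\chi\ge4$, and any $t\ge0$. On the complete digraph,
\[
\max_i\|\theta_i(t)-\theta^*\|_2\ge\frac{R_0}6\exp\Big(-\frac{64\,t}{T_*}\Big),\qquad T_*=\max\Big\{\chi\bar\tau,\ \max_i\frac{\tau_i}{\ln(1+4/\chi_i)}\Big\}.
\]
\item Prescribe any strongly connected $\mathcal G$ with $n\ge3$, and any $b\ge2n$, $K\ge5$ and $\chi\ge8$. Then Assumptions \ref{as1} and \ref{as2} hold, and for all $k\le(K-4)b(K+d_g)/9$,
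\[
\min_i\|\theta_i^k-\theta^*\|_2\ge\frac{R_0}{23}\exp\Big(-\frac{72\,k}{\chi\, b\,(K+d_g)}\Big).
\]
\end{enumerate}
\end{theorem}

Thus the exponent in Theorem \ref{thm:main}(c) is optimal up to a universal constant. So is $T^*$ whenever $\tau_{\max}\le\chi\bar\tau$, for example when a slowest node $j$ has $\chi_j\ge1$. Otherwise the gap is a factor $\mathcal O(\ln(1+4/\chi_j))$. As usual for dimension-free rates, the lower bounds concern a finite range of time: the dimension grows with $t$ in (a), and it is $2K$ in (b).

\section{The dissipativity approach}\label{sec:diss}

We prove one inequality for each node, in which only that node's horizon appears, and then add these inequalities. This is a dissipativity argument in the sense of \cite{willems}, and it is the reason why a weighted sum of the horizons governs the rate.

\subsection{A monotone inner product}

When $\rho=0$, the map $\sum_iF_i$ is not strongly monotone in the Euclidean inner product. A cross term between the primal and dual variables repairs this, as in the analysis of primal-dual flows in \cite{quli}.

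\begin{lemma}\label{lem:P}
In either setting of Theorem \ref{thm:main}, there are an inner product $\ip\cdot\cdot$ with $\frac12\|x\|_2^2\le\|x\|^2\le\frac32\|x\|_2^2$ and quadratic forms $q_i$ such that, for all $x,y$,
\begin{gather}
\|F_i(x)-F_i(y)\|\le2L_i\|x-y\|,\qquad |q_i(x)|\le2L_i\|x\|^2,\label{H1}\\
\ip{F_i(z^*+x)-F_i(z^*)}{x}\ge q_i(x),\qquad \sum\nolimits_iq_i(x)\ge\tfrac\mu9\|x\|^2.\label{H2}
\end{gather}
For the MSPBE, the first inequality in \eqref{H2} is an equality.
\end{lemma}

From now on, $\|\cdot\|$ is the norm of this inner product. It is used only in the analysis.

\subsection{Reformulation of Algorithm \ref{alg} in logical time}

Call an application of \eqref{root} a \emph{step}, and let $\eta=\sigma^+-\sigma$ be its length. To cover Corollary \ref{cor}, we allow any $\sigma^+\in[\sigma,\bar\sigma]$. Define $\bar z(r)=z^+$ for $r\in(\sigma,\sigma^+]$, so that $X=\int_0^\sigma\bar z(r)\,dr$.

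In the analysis, $(s_i,u_i,g_i,v_i)$ refers to the report of node $i$ \emph{in use at the root}. Its age $a_i=\sigma-s_i$ lies in $[0,w_i]$. Put
\[
\Phi_i=\ell_i\big[(2w_i-a_i)z+X\big]+\sigma g_i-v_i .
\]
Formula \eqref{root} says precisely that after every step
\begin{equation}\label{balance}
\sum\nolimits_i\Phi_i=0 .
\end{equation}
Since \eqref{root} does not use the old $z$, we may assign $z=\Lambda^{-1}\sum_i\ell_iw_iz_i^0$ before the first step. With the initial reports, \eqref{balance} then holds at the start too.

For a given node $i$, a step splits into three kinds of moves, made in the following order.
\begin{description}
\item[Jump.] The iterate changes from $z$ to $z^+$. Then $\Delta\Phi_i=\ell_i(2w_i-a_i)(z^+-z)$.
\item[Refresh.] The report is replaced by that of the next pass. This is done zero or more times, until the report used in the step is reached. The new stamp is a past or current value of $\sigma$, so $h=s_i^+-s_i$ lies in $[0,a_i]$. By \eqref{anchor} and \eqref{vup},
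\begin{equation}\label{refresh}
\Delta u_i=\frac1{4w_i}\int_{s_i}^{s_i^+}(\bar z-u_i)\,dr,\qquad \Delta\Phi_i=\ell_ih(z^+-u_i)+(4w_i+a_i^+)\Delta g_i .
\end{equation}
\item[Flow.] The time $\sigma$ grows by $\eta$ and $X$ by $\eta z^+$. Then $\Delta\Phi_i=\eta g_i$.
\end{description}
The age stays in $[0,w_i]$ after every move.

\subsection{The storage function of a node}

Fix a node and drop its index. Measure the points $z$, $\bar z(r)$ and $u$ from $z^*$. The three formulas for $\Delta\Phi_i$ are unaffected, since points enter them only through differences. Put
\[
f(x)=\frac{F_i(z^*+x)-F_i(z^*)}{\ell_i},\qquad q=\frac{q_i}{\ell_i},
\]
with $f=0$ and $q=0$ if $\ell_i=0$. By Lemma \ref{lem:P},
\begin{equation}\label{fq}
f(0)=0,\quad f\text{ is }\tfrac1{10}\text{-Lipschitz},\quad |q(x)|\le\tfrac1{10}\|x\|^2,\quad \ip{f(x)}x\ge q(x).
\end{equation}
The storage function of the node is $V=V^{(1)}+V^{(2)}+V^{(3)}$, where
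\begin{align*}
V^{(1)}&=\frac{2w-a}2\|z\|^2+\frac12\int_s^\sigma\|\bar z\|^2dr+2w\|u\|^2,\\
V^{(2)}&=\Big\langle f(u),\,4wu+\int_s^\sigma\bar z\,dr\Big\rangle-4wq(u)-\int_s^\sigma q(\bar z)\,dr,\\
V^{(3)}&=-\int_s^\sigma\psi(r)\|\bar z-u\|^2dr,\qquad \psi(r)=\frac1{32}\Big(3+\frac{\sigma+s-2r}w\Big).
\end{align*}
The last term is of Lyapunov--Krasovskii type, and $\frac1{16}\le\psi\le\frac18$ on $[s,\sigma]$. The dissipation of the node is
\[
D=\|z-u\|^2+\frac Ew,\qquad\text{where}\quad E=\int_s^\sigma\|\bar z-u\|^2dr .
\]

\begin{lemma}\label{lem:size}
We have $\frac w2\|z\|^2\le V\le10w(\|z\|^2+D)$. If $a=0$, then $V\le w\|z\|^2+3w\|u\|^2$, and for the MSPBE $V=w\|z\|^2+2w\|u\|^2$.
\end{lemma}

\begin{lemma}\label{lem:step}
Over a whole step of length $\eta$, every node satisfies
\[
\ell_i(V_i^+-V_i)\le\ip{\Phi_i^+-\Phi_i-\eta F_i(z^*)}{z^+}-\eta\,q_i(z^+)-\frac\eta{32}\,\ell_iD_i^+ .
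\]
\end{lemma}

When these inequalities are added, the inner products cancel by \eqref{balance} and $\sum_iF_i(z^*)=0$.

\section{Examples}\label{sec:ex}

\subsection{A straggler}\label{sec:strag}

Let $\chi_i=\chi/n$ with $\chi\ge n$. Suppose that one node has response time $n\tau$ and the others have response time $\tau$. Then $T^*\le3\chi\tau$, so the straggler costs APP-MOG only a constant factor.

Now consider a zero-respecting method that advances in rounds, each with one pass at every node. By Theorem \ref{thm:low}(a) with equal response times, it needs $\Omega(\chi\log(1/\epsilon))$ rounds in the worst case. If the straggler makes each round last $\Omega(n\tau)$, this method is slower by a factor of order $n$.

\subsection{A digraph on which APP-SAG is exponentially slow}

In an update of APP-SAG \cite[Algorithm 1]{sha}, node $i$ sets $z_i$ to the average of the vectors $\tilde z_j$ in its buffer, including its own. It sets $y_i$ to the sum of the buffered $\tilde y_j$ plus a change of its local gradient. It then broadcasts $\tilde z_i=z_i-\mathrm{diag}(\eta_1I,\eta_2I)y_i$ and $\tilde y_i=y_i/|\mathcal N^i_{out}|$. Initially $\tilde z_i=z_i$ is arbitrary and $y_i$ is the scaled local gradient.

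\begin{proposition}\label{prop}
For each $N\ge2$, there are an instance, a schedule and initial points satisfying Assumptions \ref{as1} and \ref{as2}, with $n=2N+1$, $b=2n$, $d=K=1$, $\chi=2$ and $R_0=1$, for which the following holds. For all stepsizes $\eta_1,\eta_2$, APP-SAG has $\max_i|\theta_i^{k}-\theta^*|\ge1/2$ at $k=nr$ for $r=0,\dots,2^N-2$.
\end{proposition}

On this instance, APP-MOG needs $\mathcal O(n^2\log(1/\epsilon))$ updates by Theorem \ref{thm:main}(c).

\begin{proof}
We use two copies of a classical slowly mixing digraph. Take the nodes $1,\dots,N+1$ with the edges $j+1\to j$ and $1\to j+1$ for $1\le j\le N$. Take a second copy with nodes $1',\dots,N'$ that shares the hub $N+1$. The hub holds the sample $(\sqrt m,0,0)$, and every other node holds the sample $(0,0,0)$. With $\rho=0$ and $\zeta=1$, we have $A=C=\mu=1$, $\|G\|_2\le2$ and $z^*=0$.

The nodes update in rounds, once per round, and all messages arrive at the end of the round. Start from $\omega=0$, with $\theta=1$ on the first copy, $\theta=-1$ on the second, and $\theta=0$ at the hub.

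Gradients vanish outside the hub, so $y_j=y_{j'}$ after every round by symmetry. Let $\delta_j^r=(\theta_j-\theta_{j'})/2$ after round $r$, and put $\delta_{N+1}^r=0$. The stepsize terms cancel in these differences. Thus $\delta_j^0=1$ for $j\le N$, and
\[
\delta_1^{r+1}=\tfrac12(\delta_1^r+\delta_2^r),\qquad \delta_j^{r+1}=\tfrac13(\delta_1^r+\delta_j^r+\delta_{j+1}^r)\quad(2\le j\le N).
\]
Applied to the sequence $(2^j)$, these averages give at most $2^j+1$. By induction, $1-\delta_j^r\le(2^j+r)2^{-N-1}$. Hence $\delta_1^r\ge1/2$ for $r\le2^N-2$.
\end{proof}

\section{Conclusion}\label{sec:con}

Fully asynchronous policy evaluation over a digraph costs $\Theta(\chi b(K+d_g))$ updates per digit of accuracy for zero-respecting methods. With heterogeneous nodes, the condition number multiplies the mean response time and not the largest one. Our optimality statements refer to the parameters $\chi_i$ and to a worst-case sample order. They do not rule out gains from random sampling or from separate spectral information on $A$ and $C$. We have not optimized the numerical constants or tested the method experimentally. It remains to remove the logarithmic gap in the term $\tau_{\max}$, and to decide whether the same rates are possible without a root.

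\appendix

\section{Proof of Theorem \ref{thm:main}}

\subsection{Preliminaries: proof of Lemma \ref{lem:P}}

For strongly monotone components, take the Euclidean inner product and $q_i(x)=\mu_i\|x\|_2^2$.

For the MSPBE, write $\tilde A=\sqrt\zeta A$ and $\tilde C=\zeta C$. Then $S=\rho I+\tilde A^\T\tilde C^{-1}\tilde A\succeq\mu I$ and $\tilde C\succeq\mu I$. The matrix $Q=\tilde C^{-1/2}\tilde AS^{-1/2}$ satisfies $Q^\T Q=I-\rho S^{-1}$, so $\|Q\|_2\le1$. Define
\[
B=\mu\,\tilde C^{-1/2}QS^{-1/2},\qquad P=\begin{bmatrix}I&-B^\T/2\\-B/2&I\end{bmatrix}.
\]
Since $\|B\|_2\le1$, we have $\frac12I\preceq P\preceq\frac32I$. Set $\ip xy=x^\T Py$ and $q_i(x)=\ip{G_ix}x$. The operator norm of $G_i$ in this inner product is at most $\sqrt3L_i$, which gives \eqref{H1}. The first part of \eqref{H2} holds with equality.

For the second part, let $x=[x_1;x_2]$, $\alpha=\|x_1\|_2$ and $\beta=\|\tilde C^{1/2}x_2\|_2$. Expanding gives
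\[
x^\T PGx=\rho\alpha^2+\beta^2+\tfrac12\big(x_1^\T B^\T\tilde Ax_1-x_2^\T B\tilde A^\T x_2-x_1^\T B^\T\tilde Cx_2-\rho\,x_2^\T Bx_1\big).
\]
Note that $\mu\|\tilde C^{-1/2}x_2\|_2\le\beta$ and $S\succeq\rho I$. The four terms in parentheses therefore satisfy
\begin{align*}
x_1^\T B^\T\tilde Ax_1&=\mu\,x_1^\T(I-\rho S^{-1})x_1\ge(\mu-\rho)\alpha^2,\\
x_2^\T B\tilde A^\T x_2&=\mu\,x_2^\T\tilde C^{-1/2}QQ^\T\tilde C^{1/2}x_2\le\beta^2,\\
x_1^\T B^\T\tilde Cx_2&=\mu\,x_1^\T S^{-1/2}Q^\T\tilde C^{1/2}x_2\le\sqrt\mu\,\alpha\beta,\\
\rho\,x_2^\T Bx_1&\le\rho\,\beta\,\|S^{-1/2}x_1\|_2\le\sqrt\rho\,\alpha\beta .
\end{align*}
Using $\sqrt\mu\,\alpha\beta\le\frac23\mu\alpha^2+\frac5{12}\beta^2$, we obtain
\[
x^\T PGx\ge\tfrac12\Big[\big(\sqrt\rho\,\alpha-\tfrac\beta2\big)^2+\mu\alpha^2-\sqrt\mu\,\alpha\beta+\tfrac34\beta^2\Big]\ge\tfrac16(\mu\alpha^2+\beta^2).
\]
The right side is at least $\frac\mu6\|x\|_2^2\ge\frac\mu9\|x\|^2$. \qed

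\subsection{Proof of the theorem from Lemmas \ref{lem:size} and \ref{lem:step}}

\emph{Contraction in logical time.} Let $W=\sum_i\ell_iV_i$ and $H=w_{\max}+\sum_i\chi_iw_i$. Summing Lemma \ref{lem:step} over the nodes, and using \eqref{balance} and \eqref{H2}, gives
\[
W^+-W\le-\eta\Big(\frac\mu9\|z^+\|^2+\frac1{32}\sum_i\ell_iD_i^+\Big).
\]
By Lemma \ref{lem:size},
\[
W^+\le10\Lambda\|z^+\|^2+10w_{\max}\sum_i\ell_iD_i^+ .
\]
Both $90\Lambda/\mu=1800\sum_i\chi_iw_i$ and $320w_{\max}$ are at most $1800H$. Therefore $(1+\eta/(1800H))W^+\le W$. Since $\eta\le w_{\max}\le H$, the factor on the left is at least $\exp(\eta/(2000H))$. Thus, after every step,
\begin{equation}\label{decay}
W\le W^0\exp\big(-\sigma/(2000H)\big),
\end{equation}
where $W^0$ is the initial value.

Initially all ages are zero and $z$ is a convex combination of the $z_i^0$. Lemma \ref{lem:size} and the equivalence of the norms give $W^0\le6\Lambda R_0^2$. They also give $W\ge\frac\Lambda4\|z-z^*\|_2^2$ in the original coordinates. Hence every snapshot $(\sigma,X,z)$ satisfies
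\begin{equation}\label{snap}
\|z-z^*\|_2\le\sqrt{24}\,R_0\exp\big(-\sigma/(4000H)\big).
\end{equation}
The initial snapshots satisfy \eqref{snap} trivially.

\emph{Part (a).} Each $z_i(t)$ belongs to a snapshot, so the bound follows from \eqref{snap}. Let $\sigma(t)$ be the logical time of the root at time $t$. Under the stated conditions, for each $t$ the root eventually uses only stamps that are at least $\sigma(t)$. Its logical time is then at least $\sigma(t)+w_{\min}$. So $\sigma(t)\to\infty$, and the same holds for the snapshot at each node. Convergence follows from \eqref{snap}.

\emph{Part (b).} Let $\nu=\max_j\tau_j/w_j$. We claim that
\[
\sigma(t)\ge(t-\tau_{\max})/\nu .
\]
This is clear for $t<\tau_{\max}$. For $t\ge\tau_{\max}$, apply Definition \ref{def:tau} at time $t-\tau_j$ for each $j$. The last root update up to time $t$ uses stamps $s_j\ge\sigma(t-\tau_j)$, so
\[
\sigma(t)\ge\min_j\{\sigma(t-\tau_j)+w_j\}\ge\min_j\{\sigma(t-\tau_j)+\tau_j/\nu\}.
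\]
The claim follows by induction over intervals of length $\tau_{\min}$.

At a time $t\ge\tau_i$, node $i$ holds a snapshot issued after $t-\tau_i$. So at all times its snapshot has logical time at least $(t-2\tau_{\max})/\nu$. Insert this in \eqref{snap}, and use $T=\nu H\ge\tau_{\max}$ and $\sqrt{24}\exp(1/2000)<5$.

\emph{Part (c).} Algorithm \ref{alg} depends only on the order of events, so we may relabel time so that $t^k=k$. Split the updates after a time $t$ into consecutive windows of $b$ updates.

By the end of the first $d_g$ windows, a snapshot issued after $t$ has been delivered to node $i$. The next $2K$ windows contain at least $2K$ updates of $i$. A pass has at most $K$ updates, so these windows contain a complete pass. A further $d_g$ windows carry the report to the root, and one more contains a root update.

Hence $\tau_i=(2K+2d_g+1)b$ is a response time of every node. Since $\chi\ge1$ and $K+d_g\ge2$, we get $T=\tau_i(1+\chi)\le5\chi b(K+d_g)$. Now apply (b). \qed

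\subsection{Proof of Lemma \ref{lem:size}}

Let $Y=\int_s^\sigma\|\bar z\|^2dr$. Since $a\le w$,
\[
E\le2Y+2w\|u\|^2,\qquad Y\le2E+2w\|u\|^2,\qquad \|u\|\int_s^\sigma\|\bar z\|\,dr\le\tfrac12(w\|u\|^2+Y).
\]
Then \eqref{fq} and $\psi\le\frac18$ give
\[
|V^{(2)}|\le0.85\,w\|u\|^2+0.15\,Y,\qquad -\tfrac14(Y+w\|u\|^2)\le V^{(3)}\le0 .
\]
It follows that $V\ge\frac w2\|z\|^2+0.1\,Y+0.9\,w\|u\|^2$, and that
\[
V\le w\|z\|^2+0.65\,Y+2.85\,w\|u\|^2\le w\|z\|^2+1.3\,E+4.15\,w\|u\|^2 .
\]
The inequality $\|u\|^2\le2\|z\|^2+2\|z-u\|^2$ completes the upper bound.

If $a=0$, then $V=w\|z\|^2+2w\|u\|^2+4w(\ip{f(u)}u-q(u))$. The last term is at most $0.8\,w\|u\|^2$, and it vanishes for the MSPBE. \qed

\subsection{Proof of Lemma \ref{lem:step}}

If $\ell_i=0$, then $F_i$ is constant, $q_i=0$, and both sides vanish. Let $\ell_i>0$. We treat each move separately, and $+$ now refers to that move. In the refresh and the flow, $z$ denotes the iterate after the jump.

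\subsubsection{The jump}

Only $V^{(1)}$ changes, and
\begin{equation}\label{mj}
\Delta V=\tfrac{2w-a}2\big(\|z^+\|^2-\|z\|^2\big)\le(2w-a)\ip{z^+-z}{z^+}=\ip{\Delta\Phi_i/\ell_i}{z^+}.
\end{equation}

\subsubsection{A refresh}

Write $\xi=\bar z-u$, $\xi^+=\bar z-u^+$ and $\Delta f=f(u^+)-f(u)$. Put $\delta=\int_s^{s^+}\xi\,dr$, so that $u^+=u+\delta/(4w)$ by \eqref{refresh}. Define nonnegative numbers $\beta_1,\beta_2,\beta_3$ by
\[
\beta_1^2=\int_s^{s^+}\|\xi\|^2dr,\qquad \beta_2^2=h\|z-u\|^2,\qquad \beta_3^2=\frac hw\int_{s^+}^\sigma\|\xi^+\|^2dr .
\]
Since $h\le w$ and $a^+\le w$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\|\delta\|^2\le w\beta_1^2,\qquad \|\delta\|\,\|z-u\|\le\beta_1\beta_2,\qquad \|\delta\|\int_{s^+}^\sigma\|\xi^+\|\,dr\le w\beta_1\beta_3 .
\end{equation}

\emph{The term $V^{(1)}$.} We have
\[
\int_s^{s^+}\|\bar z\|^2dr=h\|u\|^2+2\ip u\delta+\beta_1^2,\qquad 2w\,\Delta\|u\|^2=\ip u\delta+\frac{\|\delta\|^2}{8w}.
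\]
Thus $\Delta V^{(1)}=\frac h2(\|z\|^2-\|u\|^2)-\frac12\beta_1^2+\frac1{8w}\|\delta\|^2$, and
\begin{equation}\label{r1}
\Delta V^{(1)}-h\ip{z-u}z\le-\tfrac38\beta_1^2-\tfrac12\beta_2^2 .
\end{equation}

\emph{The term $V^{(2)}$.} The vector $y=4wu+\int_s^\sigma\bar z\,dr$ satisfies $y^+=y-hu$, so
\[
\Delta\ip{f(u)}y=\ip{\Delta f}{y^+}-h\ip{f(u)}u .
\]
Expand the quadratic form $q$ around $u$. The terms linear in $\delta$ cancel, leaving
\[
\int_s^{s^+}q(\bar z)\,dr-4w\big(q(u^+)-q(u)\big)=hq(u)+\int_s^{s^+}q(\xi)\,dr-\frac{q(\delta)}{4w}\le hq(u)+\tfrac18\beta_1^2 .
\]
Moreover, $\|\Delta f\|\le\|\delta\|/(40w)$, $4w+a^+\le5w$, and
\[
y^+-(4w+a^+)z=(4w+a^+)\Big(u-z+\frac\delta{4w}\Big)+\int_{s^+}^\sigma\xi^+dr .
\]
Using $q(u)\le\ip{f(u)}u$ and \eqref{cs}, we get
\begin{equation}\label{r2}
\Delta V^{(2)}-(4w+a^+)\ip{\Delta f}z\le\big(\tfrac18+\tfrac1{32}\big)\beta_1^2+\tfrac18\beta_1\beta_2+\tfrac1{40}\beta_1\beta_3 .
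\end{equation}

\emph{The term $V^{(3)}$.} On $[s^+,\sigma]$ we have $\psi^+=\psi+h/(32w)$ and $\xi=\xi^++\delta/(4w)$. By $\psi\le\frac18$ and \eqref{cs},
\begin{equation}\label{r3}
\begin{aligned}
\Delta V^{(3)}&=\int_s^{s^+}\psi\|\xi\|^2dr+\int_{s^+}^\sigma\psi\Big(\frac{\ip{\xi^+}\delta}{2w}+\frac{\|\delta\|^2}{16w^2}\Big)dr-\frac{\beta_3^2}{32}\\
&\le\tfrac{17}{128}\beta_1^2+\tfrac1{16}\beta_1\beta_3-\tfrac1{32}\beta_3^2 .
\end{aligned}
\end{equation}

Adding \eqref{r1}--\eqref{r3} and recalling \eqref{refresh}, we find
\begin{equation}\label{mr}
\Delta V-\ip{\Delta\Phi_i/\ell_i}z\le\frac{-55\beta_1^2+80\beta_1\beta_2-320\beta_2^2+56\beta_1\beta_3-20\beta_3^2}{640}\le0 .
\end{equation}
The last inequality holds because $80\beta_1\beta_2\le5\beta_1^2+320\beta_2^2$ and $56\beta_1\beta_3\le40\beta_1^2+20\beta_3^2$.

\subsubsection{The flow}

Here $\Delta V^{(1)}=0$ and $\Delta V^{(2)}=\eta\ip{f(u)}z-\eta q(z)$. The weight $\psi$ grows by $\eta/(32w)$ on the old interval and is at least $\frac1{16}$ on the added one. Since $E^+=E+\eta\|z-u\|^2$ and $\eta\le w$,
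\[
\Delta V^{(3)}\le-\frac\eta{32w}E-\frac\eta{16}\|z-u\|^2\le-\frac\eta{32}D^+ .
\]
As $\eta\ell_if(u)=\Delta\Phi_i-\eta F_i(z^*)$, this yields
\begin{equation}\label{mf}
\ell_i\Delta V\le\ip{\Delta\Phi_i-\eta F_i(z^*)}z-\eta\,q_i(z)-\frac\eta{32}\ell_iD^+ .
\end{equation}
Multiply \eqref{mj} and each instance of \eqref{mr} by $\ell_i$, and add them to \eqref{mf}. This proves the lemma. \qed

\section{Proof of Corollary \ref{cor}}

\emph{Number of runs.} Suppose that node $j$ is recorded at time $t$ while $w_j\ge\tau_j$. Then $t-t_0>s_j+w_j\ge\tau_j$. By Definition \ref{def:tau}, the stamp $s_j$ comes from a root update in $(t-\tau_j,t]$ that precedes the current one, and rule (i) applied at that update. Hence $s_j>t-\tau_j-t_0$, which is a contradiction. So $w_j$ is doubled only when $w_j<\tau_j$. It follows that there are at most $N$ runs, and that $H\le2T^*$ in each of them.

\emph{Restarts do not increase the error.} Measure points from $z^*$. Suppose that the initial points of a run have norm at most $\varrho$ in the inner product of Lemma \ref{lem:P}. Then $W^0\le3\Lambda\varrho^2$ by Lemma \ref{lem:size}. At the end of the run all ages are zero, so by convexity
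\[
W=\sum_i\ell_iw_i\big(\|z\|^2+2\|u_i\|^2\big)\ge3\Lambda\|\hat z\|^2 .
\]
Every step has $\sigma^+\in[\sigma,\bar\sigma]$, so \eqref{decay} applies. It gives $\|\hat z\|^2\le\varrho^2\exp(-\sigma/(4000T^*))$ at the end of the run, and $\|z\|^2\le6\varrho^2\exp(-\sigma/(4000T^*))$ during it.

Let $\Sigma$ be the logical time accumulated over all runs. Chaining these bounds shows that every snapshot satisfies, in the original coordinates,
\[
\|z-z^*\|_2\le\sqrt{18}\,R_0\exp\big(-\Sigma/(8000T^*)\big).
\]

\emph{Elapsed time.} By Definition \ref{def:tau}, $t_0$ comes within $\tau_{\max}$ of the start of a run. Likewise, within $\tau_{\max}$ of any step made under rule (i), either another such step occurs or the run ends. So at any moment a run has lasted at most its logical time plus $2\tau_{\max}$. Hence $\Sigma\ge t-2N\tau_{\max}$ at time $t$. The snapshot at a node lags by at most a further $\tau_{\max}$. \qed

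\section{Proof of Theorem \ref{thm:low}}

We use the chain technique of first-order lower bounds \cite{nesterov}. Part (b) splits the chain between two distant nodes, as in \cite{arjevani,scaman}. In part (a), the transitions of each node jump a distance proportional to its response time.

\subsection{The chain samples}

Let $e_1,\dots,e_d$ be the standard basis, and put $e_x=0$ for $x\le0$. Take $\rho=0$ and $\zeta=(1-\gamma)^2$. Given $\lambda>0$, the sample with \emph{position} $x$, \emph{jump} $h$ and \emph{weight} $\pi$ is
\[
\phi=\sqrt{m\pi}\,e_x,\qquad \phi'=\sqrt{m\pi}\,e_{x-h},\qquad R=\sqrt{m\pi}\,\gamma\exp(\lambda(h-x))\,\mathbf 1\{x\le h\}.
\]
Define the \emph{front} of node $i$ as $\varphi_i=\max(\mathcal S_i\cup\{0\})$. The partial gradients of the sample are supported on $\{x-h,x\}$. If $x-h>\varphi_i$, they vanish at all points supported on $\mathcal S_i$. Hence:
\begin{equation}\label{front}
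\text{a sample can raise }\varphi_i\text{ only to its position }x\text{, and only if }x\le\varphi_i+h .
\end{equation}
In particular, a sequence of samples with decreasing positions raises a front at most once.

In both instances, $\theta^*_x=\exp(-\lambda x)$ and $\omega^*=0$. If $\varphi_i\le d/2$, then
\begin{equation}\label{tail}
\|\theta_i-\theta^*\|_2^2\ge\exp(-2\lambda\varphi_i)\sum_{x=1}^{d-\varphi_i}\exp(-2\lambda x)\ge\tfrac12\exp(-2\lambda\varphi_i)R_0^2 .
\end{equation}

\subsection{Proof of part (a)}

\emph{The instance.} Let $\pi_i=\chi_i/\chi$, $\gamma=1-2/\chi\ge1/2$ and $h_i=\lfloor\tau_i/\tau_{\min}\rfloor\ge\tau_i/(2\tau_{\min})$. Define $\lambda>0$ by
\begin{equation}\label{char}
\gamma\sum\nolimits_i\pi_i\exp(\lambda h_i)=1 .
\end{equation}
Node $i$ holds the samples with positions $1,\dots,d$, jump $h_i$ and weight $\pi_i$. Let $U$ be the shift $(U\theta)_x=\theta_{x-1}$, with $\theta_0=0$. Then
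\[
C=I,\qquad A=I-\gamma\sum\nolimits_i\pi_iU^{h_i},
\]
and \eqref{char} gives $A\theta^*=\mathbf b$. The least singular value of $A$ is at least $1-\gamma$, so $\mu=(1-\gamma)^2$. Also
\[
\|G_i\|_2\le\pi_i\big(\sqrt\zeta(1+\gamma)+\zeta\big)=2\pi_i(1-\gamma)=\chi_i\mu .
\]
So $L_i=\chi_i\mu$ is admissible.

Since $1/\gamma-1\le4/\chi$, equation \eqref{char} gives $\pi_i(\exp(\lambda h_i)-1)\le4/\chi$. By Jensen's inequality it also gives $\lambda\sum_i\pi_ih_i\le\ln(1/\gamma)\le\min\{\ln2,4/\chi\}$. Hence $\lambda\le\ln2$ and
\begin{equation}\label{lam}
\lambda\le\min\Big\{\frac4{\sum_i\chi_ih_i},\ \min_i\frac{\ln(1+4/\chi_i)}{h_i}\Big\}\le\frac{8\tau_{\min}}{T_*}.
\end{equation}

\emph{The schedule.} Let $r$ denote time in units of $\tau_{\min}/8$. Node $i$ updates at the multiples of $h_i/d$ and cycles through the positions $d,d-1,\dots,1$. Its $j$-th pass thus occupies $((j-1)h_i,jh_i]$. Each of its messages has delay $2h_i$. Take as root a node with $h_i=1$.

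The events of Definition \ref{def:tau} take at most $1+2+2h_i+2h_i+1\le8h_i$ units. The five terms account for a root update, its message, a complete pass, the report, and another root update. Thus $\tau_i$ is a response time.

\emph{The fronts.} We show by induction over the updates that $\varphi_i\le(j+1)h_i$ up to time $jh_i$. Initially $\varphi_i\le h_i$. The claim implies $\varphi_i\le r+2h_i$ at time $r$, so a message never carries a front larger than its arrival time. During pass $j$, we therefore have $\varphi_i\le jh_i$ until a local sample raises the front. By \eqref{front}, this happens at most once in the pass and adds at most $h_i$. This proves the claim.

At the prescribed time $t$, the front of the root is at most $8t/\tau_{\min}+2$. Choose $d$ at least twice this number. By \eqref{tail} and \eqref{lam}, the error of the root is at least
\[
\frac{R_0}{4\sqrt2}\exp\Big(-\frac{64\,t}{T_*}\Big)\ge\frac{R_0}{6}\exp\Big(-\frac{64\,t}{T_*}\Big).
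\]
\qed

\subsection{Proof of part (b)}

\emph{The instance.} Let $\gamma=1-4/\chi\ge1/2$, $\lambda=\ln(1/\gamma)\le\min\{\ln2,8/\chi\}$ and $d=2K$. Choose nodes $i_1,i_2$ such that the distance from $i_1$ to $i_2$ is $d_g$. Give $i_1$ the odd positions and $i_2$ the even positions, all with jump $1$ and weight $1$. Every other node holds the single sample $(0,0,0)$.

Then $C=I$, $A=I-\gamma U$, $A\theta^*=\mathbf b$ and $\mu=(1-\gamma)^2$. We may take $L_{i_1}=L_{i_2}=2(1-\gamma)$ and $L_i=0$ otherwise. This gives the prescribed $\chi$.

\emph{The schedule.} Use rounds of $\lfloor b/2\rfloor\ge n$ updates. In a round, each node updates once, with $i_2$ before $i_1$, and a third node makes the remaining updates. All messages arrive at the end of the round, and the initialization counts as round $0$. Any $b$ consecutive updates contain a whole round, so Assumption \ref{as1}(b) holds.

In each block of $K$ rounds, $i_2$ and $i_1$ together select the positions $2K,2K-1,\dots,1$ in this order. So Assumption \ref{as2}(b) holds.

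\emph{The fronts.} Let $\varphi=\max_i\varphi_i$, which is initially $1$. By \eqref{front}, it grows by at most one in each block. Hence $\varphi\le2+r/K$ after $r$ rounds.

An odd front can originate only at $i_1$. It must reach $i_2$ before $\varphi$ can take the next even value, and this takes at least $d_g$ rounds. Hence also $\varphi\le1+2r/d_g$.

The first $k$ updates lie within $r\le3k/b+1$ rounds, so
\[
\varphi\le2+\min\Big\{\frac rK,\frac{2r}{d_g}\Big\}\le2+\frac{3r}{K+d_g}\le4+\frac{9k}{b(K+d_g)}.
\]
In the stated range of $k$, this is at most $K=d/2$. The result follows from \eqref{tail}, the bounds on $\lambda$, and $16\sqrt2<23$. \qed

\end{document}
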